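# Exact Landing of a Tethered UAV: the Sharp Gust Threshold for an Ideal Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an aerial vehicle tethered to a winch can be landed exactly on the anchor point, at zero speed, against every bounded gust. The model is three-dimensional, with a massless cable attached at the center of mass. Thrust and tension can change instantaneously, whereas the attitude turns at a finite rate. Without the cable, exact landing cannot be guaranteed for any positive gust bound. With the cable, a vehicle of weight $mg$, thrust-to-weight ratio $\kappa>1$ and unrestricted tilt has the critical gust force

$$mg\,\frac{\kappa^2-1}{\kappa^2+1},$$

which becomes $mg\sqrt{\kappa^2-1}$ if the gusts are horizontal. Below the threshold, a feedback lands the vehicle from any level hover in finite time, however slow the attitude loop is. The tension stays positive and below a bound that depends on the gust level. Above the threshold, for every finite tension bound, gusts keep every causal controller a fixed distance from success. The case of equality is not decided. Both formulas follow from a criterion for convex gust sets, which also shows that the vehicle must be allowed to tilt.

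## 1. INTRODUCTION

The last instants of a landing are difficult for an Unmanned Aerial Vehicle (UAV) because a gust acts at once, while the thrust can only be redirected by rotating the airframe. A cable to the landing site is a natural remedy. It has been proposed for guiding helicopters onto ship decks [2] and for steadying them in wind [3].

The control of tethered vehicles has since been studied from several sides. Nicotra, Naldi and Garone [1] showed that a taut cable lets a planar UAV hover with a non-zero attitude, and stabilized these equilibria using a cascade controller and a reference governor. Their analysis has no disturbance, and it requires a fast inner loop and a positive lower bound on the cable length. The cascade was extended to three dimensions, for a fixed length, in [5]. Tognon and Franchi [4] established flatness and designed tracking controllers for a link of fixed length, and inclined hovering was used in [6] to land on slopes. Winch-assisted landing in a steady wind was considered in [7]. To the author's knowledge, no earlier work identifies the gusts against which a tether can guarantee a landing.

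This paper answers that question for the ideal cable of [1], in three dimensions, with bounded thrust and a ground constraint. The answer is governed by one quantity. Consider the line through the anchor that is parallel to the thrust. Neither the thrust nor the tension has a moment about this line, so angular momentum supplied by the wind can only be removed by gravity. Gravity has a moment about the line only if the vehicle is tilted. The non-zero attitudes discovered in [1] therefore turn out to be necessary for a robust landing.

The main contribution is a geometric criterion that decides the landing problem, apart from a borderline case, for every compact convex set of gusts whose updrafts are weaker than the weight. When the criterion holds, a sufficiently strong winch achieves an exact landing with an arbitrarily slow attitude loop. When it fails strictly, the error admits a positive lower bound that is common to all causal controllers with the same actuator limits. For horizontal gusts and unrestricted tilt, the threshold equals the largest *steady* force that the untethered vehicle can balance in hover. Two further results give sufficient conditions for a winch with inertia and for the architecture of [1], where the winch only imposes the cable length.

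Several tools are classical: damping a pendulum through its length [9], controllability on matrix groups [8], prescribed-time scaling [10], shrinking error bounds [11], and nonanticipative strategies [12]. The new steps are a law that keeps a planar oscillator bounded under adversarial forcing by switching one scalar stiffness, and a matching construction of worst-case gusts.

## 2. PRELIMINARIES

Let $\|\cdot\|$ be the Euclidean norm of a vector or the Frobenius norm of a matrix. Let $e_3$ be the upward unit vector, and write $v_3=e_3\cdot v$. For a unit vector $b$, let $P_b$ be the orthogonal projection onto $b^\perp$. In an oriented plane, let $v\wedge w=v_1w_2-v_2w_1$ and let $J$ be the rotation by $\pi/2$, so that $v\wedge Jw=v\cdot w$. The unit saturation is $\mathrm{sat}(y)=\max(-1,\min(1,y))$. The group of real $2\times2$ matrices of determinant one is $SL_2$. Differential equations and inequalities hold almost everywhere.

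## 3. PROBLEM STATEMENT

### 3.1 System Modeling

Place the anchor at the origin, on a horizontal ground. Let $x\in\mathbb R^3$ be the position of the UAV, and define the *altitude* $z=x_3$, the *radial position* $r=\|x\|$ and the *cable direction* $q=x/r$. The thrust points along a unit vector $b$, whose angle $\theta$ with $e_3$ is the *tilt*. All forces are divided by the mass $m$.

**Assumption 1.** The cable has no mass, does not stretch, and acts at the center of mass of the UAV. The winch holds as much cable as is needed.

**Assumption 2.** The thrust magnitude $u$ and the cable tension $T$ can be assigned instantaneously.

For the tension, Assumption 2 describes a torque-controlled winch of negligible inertia. It is relaxed in Section 9. The dynamics are

$$\ddot x=u\,b-T\,q-g\,e_3+d,\tag{1}$$

subject to

$$0\le u\le U,\qquad 0\le T\le T_{\max},\qquad b\in\mathcal B,\qquad\|\dot b\|\le\Omega.\tag{2}$$

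Here $U,\Omega>0$, and $\mathcal B$ is a nonempty closed set of unit vectors. A *gust* is any measurable signal $d(t)$ with values in a nonempty compact convex set $\mathcal D\subset\mathbb R^3$. It may include the translational acceleration of a moving deck. The strongest updraft and downdraft are

$$d^+=\max_{d\in\mathcal D}d_3,\qquad d^-=\max_{d\in\mathcal D}(-d_3).$$

The cable exerts no torque on the airframe, so the attitude loop enters the problem only through the signal $b(t)$.

### 3.2 Control Objectives

A flight starts with $z(0)>0$ and ends at the first time at which $z=0$, if there is one. The negative results apply to the following very large class of controllers.

**Definition 3.** For a given initial condition, a *causal controller* assigns to every gust a flight $(x,u,T,b)$ satisfying (1)–(2). Two gusts that agree on $[0,t]$ must produce flights that agree up to time $t$.

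Such a controller may know the present value of the gust. The controllers constructed below do not measure it.

**Problem 4 (Exact landing).** Find a controller such that, for every gust, the flight ends at a finite time $t_f$ and

$$x(t_f)=\dot x(t_f)=0,\qquad T(t)>0\quad\forall t\in[0,t_f).$$

The distance from this goal is measured by

$$N(t)=\|x(t)\|^{1/2}+\|\dot x(t)\|.$$

## 4. ATTAINABLE LANDINGS

This section states the criterion and evaluates it for two gust sets. For a thrust direction $b$, define the *lateral margin* and the *vertical margin*

$$\gamma_1(b)=\max_{n\perp b,\ \|n\|=1}\ \min_{d\in\mathcal D}\ n\cdot(d-ge_3),\qquad\gamma_2(b)=U\max(b_3,0)-g-d^-.\tag{3}$$

Both are continuous. By convex separation, $\gamma_1(b)>0$ if and only if the planar set $P_b(\mathcal D-ge_3)$ misses the origin. If $\gamma_1(b)<0$, this set contains the disc of radius $|\gamma_1(b)|$ centered at the origin. Let

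$$\gamma^\star=\max_{b\in\mathcal B}\ \min\{\gamma_1(b),\gamma_2(b)\}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $d^+<g$ and $\gamma^\star>0$. Fix $\bar b\in\mathcal B$ with both margins positive. There exist $T_{\max},\epsilon_b>0$, depending only on $\bar b$, $\mathcal D$ and $U$, with the following property. Let $a>0$ and $t_1\ge0$, and let the initial state satisfy*

$$z(0)>0,\qquad\dot z(0)>-\sqrt{2a\,z(0)}.\tag{4}$$

*For every sufficiently large $t_f$, there is a time-varying feedback for $u$ and $T$, based on measurements of $(x,\dot x,b)$, that solves Problem 4 with landing time $t_f$. It does so along every attitude signal that satisfies (2) and*

$$\gamma_2(b(t))\ge a\quad\forall t\ge0,\qquad\|b(t)-\bar b\|\le\epsilon_b\quad\forall t\ge t_1.\tag{5}$$

*The tension remains bounded away from zero.*

*(ii) Suppose that $\gamma^\star<0$. For every finite $T_{\max}$ there exists $c>0$, independent of $\Omega$, with the following property. For every initial condition and every causal controller, there is a gust such that*

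$$N(t)\ge c\,\min\{N(0),\,1/\Omega\}\tag{6}$$

*during the whole flight, including the instant of touchdown.*

*(iii) Suppose that there is no cable, i.e. $T\equiv0$, and that $\mathcal D$ contains a horizontal disc of positive radius centered at the origin. Then the conclusion of (ii) holds whatever the sign of $\gamma^\star$.*

Part (i) is proven in Sections 5–7, and parts (ii) and (iii) in Section 8. Note that (6) also excludes an asymptotic approach to the anchor, as well as touchdowns with arbitrarily small error.

**Corollary 6.** *Let $\kappa=U/g>1$, and let $\mathcal B$ consist of the directions with tilt at most $\theta_{\max}\in[0,\pi/2]$. Let $\mathcal D$ be the ball or the horizontal disc of radius $D>0$ centered at the origin, and set, respectively,*

$$D^\star_{\rm ball}=g\min\Big\{\sin\theta_{\max},\ \frac{\kappa^2-1}{\kappa^2+1}\Big\},\qquad D^\star_{\rm disc}=g\min\Big\{\tan\theta_{\max},\ \sqrt{\kappa^2-1}\Big\}.\tag{7}$$

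*If $D<D^\star$, there is a finite $T_{\max}$ for which Problem 4 is solvable from every level hover, for every $\Omega>0$. If $D>D^\star$, the conclusion of Theorem 5(ii) holds. For unrestricted tilt, the thresholds are those with $\theta_{\max}=\pi/2$.*

**Proof.** Directions with $\theta\ge\pi/2$ have $\gamma_2<0$ and can be ignored.

For the ball, $\gamma_1=g\sin\theta-D$ and $\gamma_2=U\cos\theta-g-D$. The first increases with $\theta$ and the second decreases. They coincide when $1+\sin\theta=\kappa\cos\theta$, that is, when $\sin\theta=(\kappa^2-1)/(\kappa^2+1)$. Hence $\gamma^\star=D^\star_{\rm ball}-D$.

For the disc, the line $\mathbb Rb$ crosses the plane of $\mathcal D-ge_3$ at distance $g\tan\theta$ from its center. Thus $\gamma_1$ has the sign of $g\tan\theta-D$, while $\gamma_2$ has the sign of $\sqrt{\kappa^2-1}-\tan\theta$. Hence $\gamma^\star$ has the sign of $D^\star_{\rm disc}-D$.

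A hover satisfies (4). Tilting from $e_3$ to $\bar b$ along a meridian, as slowly as desired, satisfies (5) with $a=\gamma_2(\bar b)$. The result follows from Theorem 5. □

**Remark 7.** The condition $\gamma_1(\bar b)>0$ says that $\bar b$ is not parallel to $ge_3-d$ for any $d\in\mathcal D$. The landing attitude must therefore be one in which the vehicle could not hover without the cable, in any admissible steady wind. A vehicle that is kept level has threshold zero.

**Remark 8.** For $b\equiv\bar b$ and $a=\gamma_2(\bar b)$, condition (4) describes *all* initial states from which Problem 4 is solvable. Indeed, the strongest downdraft and a taut cable give $\ddot z<a$. If $\dot z(0)\le-\sqrt{2az(0)}$, then $\dot z^2/2-az$ is initially nonnegative and increases strictly, so the vehicle reaches the ground at non-zero speed.

## 5. CONTROL ARCHITECTURE

The proposed scheme assigns the three inputs to separate tasks. The **attitude loop** brings $b$ near $\bar b$ and holds it there. The **ground control** uses the tension to confine the offset

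$$\xi=P_{\bar b}\,x$$

from the line $\mathbb R\bar b$. The **onboard control** uses the thrust to regulate the altitude.

The last two units share a *scale* $s(t)>0$ that shrinks to zero at the landing time. They keep positions of order $s^2$ and velocities of order $s$, which can be done with bounded forces. The tension is chosen as

$$T=\lambda\,r/s^2,\tag{8}$$

where $\lambda(t)$ switches between two positive values. Then $Tq=\lambda x/s^2$, and (1) gives exactly

$$\ddot\xi=-\frac{\lambda}{s^2}\,\xi+G+p,\tag{9}$$

$$\ddot z=u\,b_3-\frac{\lambda}{s^2}\,z-g+d_3,\tag{10}$$

where $G=P_{\bar b}(d-ge_3)$ and $p=uP_{\bar b}(b-\bar b)$.

Choose orthonormal coordinates on $\bar b^\perp$ whose first axis is a maximizing vector $n$ in (3). Since $\gamma_1(\bar b)>0$, the forcing $G$ takes values in a compact set

$$\mathcal G_0\subset\{G\in\mathbb R^2:\ G_1>0\}.$$

## 6. GROUND CONTROL

The ground station has one scalar input with which to confine two coordinates. Both coordinates have the same natural frequency, and the gust can excite them at resonance. The problem is first solved at a constant scale.

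### 6.1 Constant Scale

Consider the system

$$\eta''=-\lambda\eta+G,\qquad\eta\in\mathbb R^2,\qquad X=\begin{bmatrix}\eta_1&\eta_2\\ \eta_1'&\eta_2'\end{bmatrix},\tag{11}$$

where the prime denotes the derivative with respect to a time $\tau$. Given $\Lambda>1$, a *pattern* is a signal $\lambda:[0,\tau_w)\to\{1,\Lambda\}$ with finitely many switches and finite duration $\tau_w>0$. A *library feedback* measures $X$, selects a pattern from a fixed finite list, applies it to the end, and repeats.

**Lemma 9.** *Let $\mathcal G\subset\{G_1>0\}$ be compact, and let*

$$\underline G=\min_{\mathcal G}G_1,\qquad\overline G=\max_{\mathcal G}\|G\|,\qquad\Lambda>\overline G/\underline G.$$

*There exists a library feedback for (11) with the following property. For every $R>0$ there is $R'\ge R$ such that $\|X(0)\|\le R$ implies $\|X(\tau)\|\le R'$ for as long as the forcing remains in $\mathcal G$.*

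**Proof.** See Appendix A. □

The feedback acts in two ways. When the angular momentum $\det X$ is small compared with $\|X\|^2$, it damps the oscillation. Otherwise, it reshapes the orbit into a thin loop that is long and slow on one side of the origin, and short and fast on the other. Along this loop, every forcing in $\mathcal G$ removes angular momentum.

### 6.2 Shrinking Scale

The next proposition transfers this bound to a slowly varying scale. Define

$$\eta=\frac{\xi}{s^2},\qquad d\tau=\frac{dt}{s},\qquad\text{so that}\qquad\eta'=\frac{\dot\xi}{s}-2\dot s\,\eta.\tag{12}$$

**Proposition 10.** *Given $\mathcal G_0$ and $R>0$, there exist $\Lambda>1$, $\sigma\in(0,1/4]$, $C_0\ge R$ and a library feedback in the variables (12) with the following property. Let (9) hold on an interval $[t_1,t_2)$, where $s>0$ has a locally Lipschitz derivative and*

$$G\in\mathcal G_0,\qquad\|p\|\le\sigma,\qquad|\dot s|\le\sigma,\qquad\Big|\frac{d^2(s^2)}{dt^2}\Big|\le\sigma.$$

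*If $\|\xi\|\le Rs^2$ and $\|\dot\xi\|\le Rs$ at time $t_1$, then*

$$\|\xi\|\le C_0s^2,\qquad\|\dot\xi\|\le C_0s\qquad\text{on }[t_1,t_2).\tag{13}$$

**Proof.** Differentiating $\xi=s^2\eta$ twice turns (9) into

$$\eta''=-\lambda\eta+G+\Big(p-3\dot s\,\eta'-\frac{d^2(s^2)}{dt^2}\,\eta\Big).\tag{14}$$

Let $\rho=\frac12\min_{\mathcal G_0}G_1$, and let $\mathcal G$ be the closed $\rho$-neighborhood of $\mathcal G_0$. Apply Lemma 9 to $\mathcal G$ with initial radius $3R$, obtaining $R'$. Choose $\sigma\le1/4$ such that $\sigma(1+8R')\le\rho$.

By (12), $\|X\|\le3R$ at time $t_1$. While $\|X\|\le2R'$, the bracket in (14) has norm at most $\rho$. The total forcing then belongs to $\mathcal G$, and Lemma 9 gives $\|X\|\le R'$. By continuity, this bound holds on the whole interval. Equation (12) now gives (13) with $C_0=2R'$. □

**Remark 11.** In the planar model of [1], $\xi$ is a scalar and there is no angular momentum about the thrust line. The contraction in Step 1 of Appendix A then keeps the oscillator bounded under any bounded forcing. The need to tilt is thus a three-dimensional effect.

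## 7. ONBOARD CONTROL

The onboard unit must lower the vehicle within the thrust limits and avoid an early contact with the ground. Throughout this section, the hypotheses of Theorem 5(i) hold, $\Lambda$, $\sigma$ and $C_0$ are given by Proposition 10 with $R=1$, and

$$s(t)=\sigma\,(t_f-t).$$

### 7.1 Altitude Reference

The reference $z_r$ starts with $z_r(0)=z(0)$ and $\dot z_r(0)=\dot z(0)$, and is first brought to rest.

- If $\dot z(0)<0$, use a constant acceleration $a'$ with $\dot z(0)^2/(2z(0))<a'<a$. Such a value exists by (4).
- If $\dot z(0)>0$, use the constant acceleration $-(g-d^+)/2$.

The reference then rests at an altitude $z_1>0$. Increase $t_1$, if necessary, so that this has happened by time $t_1$. On $[t_1,t_f]$, let

$$z_r=z_1(1-\chi)^2(1+2\chi),\qquad\chi=\frac{t-t_1}{t_f-t_1}.$$

Fix $0<\delta\le\min\{1,\ a/3,\ (g-d^+)/2\}$, with $2\delta\le a-a'$ if $\dot z(0)<0$. On $[t_1,t_f)$,

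$$|\ddot z_r|\le\frac{6z_1}{(t_f-t_1)^2},\qquad\frac{z_r}{s^2}=\frac{z_1(1+2\chi)}{\sigma^2(t_f-t_1)^2}.$$

On $[0,t_1]$, the reference is positive and does not depend on $t_f$. Therefore, for every sufficiently large $t_f$, there exists $\nu\in(0,\delta/5]$ such that

$$\delta-(g-d^+)\le\ddot z_r\le a-2\delta,\qquad6\nu\le\frac{z_r}{s^2}\le\frac{2\delta}{3\Lambda}\qquad\text{on }[0,t_f).\tag{15}$$

Moreover, $\dot z_r/s$ is bounded.

### 7.2 Thrust Law

Let $\bar d=(d^+-d^-)/2$ and $\Delta=(d^++d^-)/2$, so that $|d_3-\bar d|\le\Delta$. Define the errors

$$\tilde z=z-z_r,\qquad y_1=\frac{\tilde z}{s^2},\qquad y_2=\frac{\dot{\tilde z}}{s}+\frac{\tilde z}{s^2},$$

and the thrust

$$u=\frac1{b_3}\Big(g-\bar d+\frac{\lambda z}{s^2}+\ddot z_r-(\Delta+\delta)\,\mathrm{sat}\frac{y_2}{\nu}\Big).\tag{16}$$

This is well defined. Indeed, $g+d^-\ge g-d^+>0$, so (5) implies $b_3\ge a/U$.

**Proposition 12.** *Let (10) be controlled by (16). For every gust, every measurable $\lambda(t)\in[1,\Lambda]$ and every attitude signal satisfying (5),*

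$$0\le u\le U,\qquad3\nu s^2\le z\le s^2\qquad\text{on }[0,t_f),$$

*and $\dot z/s$ is bounded.*

**Proof.** The errors start at zero and satisfy

$$\begin{aligned}s\dot y_1&=y_2-(1-2\sigma)y_1,\\ s\dot y_2&=d_3-\bar d-(\Delta+\delta)\,\mathrm{sat}(y_2/\nu)+(1+\sigma)y_2-(1-\sigma)y_1.\end{aligned}$$

Consider the box $|y_1|\le3\nu$, $|y_2|\le\nu$. On the face $y_1=3\nu$, one has $s\dot y_1\le-\nu/2$. On the face $y_2=\nu$, one has $s\dot y_2\le-\delta+17\nu/4<0$. The opposite faces are symmetric. These inequalities are strict and uniform in the gust, so the box is invariant.

By (15), $|\tilde z|\le3\nu s^2\le z_r/2$. Hence

$$3\nu s^2\le z\le\tfrac32z_r\le\delta s^2/\Lambda\le s^2.$$

Also $|\dot{\tilde z}|\le4\nu s$, so $\dot z/s$ is bounded. Finally, $0\le\lambda z/s^2\le\delta$, and (15)–(16) give

$$0\le g-d^+-\delta+\ddot z_r\le u\,b_3\le g+d^-+2\delta+\ddot z_r\le g+d^-+a\le U\,b_3.\qquad\square$$

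### 7.3 Interconnected System

The two units can now be combined.

**Proof of Theorem 5(i).** Set $\epsilon_b=\sigma/U$ and apply (8) and (16). Use $\lambda=1$ on $[0,t_1)$ and the library feedback afterwards. There are finitely many switches on each compact subinterval of $[0,t_f)$. Between switches, the closed loop is globally Lipschitz in $(x,\dot x)$. It therefore has a unique solution on $[0,t_f)$, to which Proposition 12 applies.

On $[0,t_1]$, the motion obeys $\ddot x=-x/s^2+ub-ge_3+d$ with $0\le u\le U$. If $s(t_1)\ge1$, Grönwall's inequality gives $\|x\|+\|\dot x\|\le K_0$ on this interval, with $K_0$ independent of $t_f$, of the gust and of the attitude. Take $t_f$ so large that $s(t_1)\ge\max\{1,K_0\}$. Then $T\le1$ on $[0,t_1)$, and the initial condition of Proposition 10 holds with $R=1$.

For $t\ge t_1$, one has $\|p\|\le U\epsilon_b=\sigma$, $|\dot s|=\sigma$ and $d^2(s^2)/dt^2=2\sigma^2\le\sigma$. Hence (13) holds. Every vector $v$ satisfies

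$$\|v\|\le\|P_{\bar b}v\|+\frac{|v_3|+\|P_{\bar b}v\|}{\bar b_3}.$$

Applying this to $x$ gives $r\le C_1s^2$ with $C_1=C_0+(1+C_0)/\bar b_3$. Applying it to $\dot x$ shows that $\|\dot x\|/s$ is bounded. Thus $x$ and $\dot x$ tend to zero as $t\to t_f$, while $z>0$ before $t_f$. Finally, (8) gives

$$3\nu\le T\le\Lambda C_1=:T_{\max},$$

and $T_{\max}$ does not depend on the initial state. □

## 8. WORST-CASE GUSTS

This section proves the negative results. Over a short time the thrust direction is almost constant, so the wind can exploit whichever margin is negative for that direction.

In case (ii), let $\beta=-\gamma^\star/4$. In case (iii), let $4\beta$ be the radius of the disc. Define

$$t_e=\frac{\beta}{U\Omega},\qquad K=U+T_{\max}+g+\max_{\mathcal D}\|d\|,$$

with $T_{\max}=0$ in case (iii). Since $\|\ddot x\|\le K$, there is a constant $C_K$, depending only on $K$, such that any two times of a flight satisfy

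$$N(t_0)\le C_K\big(N(t)+|t-t_0|\big).\tag{17}$$

**Lemma 13.** *In cases (ii) and (iii) there exists $c_1>0$, depending only on $\beta$ and $K$, with the following property. Fix a causal controller, a gust up to a time $t_0$ at which the flight has not ended, and a number $\vartheta>0$. The gust can be continued so that*

$$N(t)\ge c_1\,(t-t_0-\vartheta)$$

*at every time $t\in[t_0,t_0+t_e]$ of the flight.*

**Proof.** See Appendix B. □

**Proof of Theorem 5(ii) and (iii).** Apply Lemma 13 successively at $t_0=0,t_e,2t_e,\dots$, each time with $\vartheta=N(t_0)/(4C_K)$. Let $t\in[t_0,t_0+t_e]$.

If $t-t_0\le2\vartheta$, then (17) gives $N(t)\ge2\vartheta\ge t-t_0$. Otherwise, the lemma gives $N(t)\ge c_1(t-t_0)/2$. In both cases $t-t_0$ is at most a constant times $N(t)$. Using (17) once more,

$$N(t)\ge c_2\big(N(t_0)+t-t_0\big),$$

where $c_2>0$ depends only on $\beta$ and $K$.

On the first interval this gives $N\ge c_2N(0)$. Every later interval starts with $N\ge c_2t_e$, and so $N\ge c_2^2t_e$ on it. This proves (6). □

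## 9. OTHER WINCH MODELS

Theorem 5(ii) covers every winch that produces a bounded tension. This section gives sufficient conditions for landing when the tension cannot be assigned directly.

### 9.1 Winch with Inertia

Let the taut cable and the winch obey $I\ddot r=T-f$. Here $f$ is the motor force, and $I\ge0$ is the reflected inertia of the drum divided by $m$. Set $\mu=I/(1+I)<1$. The radial component of (1) is

$$\ddot r=\phi+q\cdot d-T,\qquad\phi=r\|\dot q\|^2+q\cdot(ub-ge_3).\tag{18}$$

**Proposition 14.** *In the setting of Corollary 6, let $\mathcal D$ be the ball of radius $D$, with $(1+\mu)D<D^\star_{\rm ball}$. Then Problem 4 is solvable from every level hover with bounded $T$ and $f$, without measuring the tension or the gust.*

**Proof.** Design (8) and (16) for the ball of radius $(1+\mu)D$, and let $T_c=\lambda r/s^2$. Choose

$$f=(1+I)(T_c+\mu D)-I\phi.$$

Eliminating $\ddot r$ gives $T=T_c+\mu(D+q\cdot d)$, which lies in $[T_c,\,T_c+2\mu D]$. The vehicle therefore obeys (1) with tension $T_c$ and with the gust

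$$d-\mu(q\cdot d)q-\mu Dq,$$

whose norm is at most $(1+\mu)D$. Theorem 5(i) applies. The force $f$ is bounded because $r\|\dot q\|^2\le\|\dot x\|^2/z$ is bounded. □

In particular, $D<D^\star_{\rm ball}/2$ is sufficient for every winch inertia.

### 9.2 Winch Imposing the Length

In the architecture of [1], the winch imposes a length $L(t)$ and the UAV is responsible for the tension. The next result shows that the thrust alone can then perform the landing, provided that it is large and that the vehicle starts near the thrust line.

**Proposition 15.** *Let $b\equiv\bar b$, with $\bar b_3>0$ and $\gamma_1(\bar b)>0$. Fix $a_L,R>0$, and take $\Lambda$, $C_0$ and the feedback of Proposition 10. The following holds for every sufficiently small $\epsilon>0$, provided that $U\ge\Lambda/\epsilon$.*

*Let $L>0$ be any length profile on $[0,t_f)$ with $|\ddot L|\le a_L$ and $\dot L^2\le2a_LL$. Set $s=\sqrt{\epsilon L}$ and $u=\lambda/\epsilon$. Suppose that initially*

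$$r=L,\qquad\dot r=\dot L,\qquad q\cdot\bar b>0,\qquad\|\xi\|\le Rs^2,\qquad\|\dot\xi\|\le Rs.$$

*Then, for every gust, the tension is positive and bounded, $z>0$, and $\|P_{\bar b}q\|\le C_0\epsilon$. If $L\to0$ as $t\to t_f<\infty$, the landing is exact.*

**Proof.** One has $|\dot s|\le\sqrt{\epsilon a_L/2}$ and $|d^2(s^2)/dt^2|\le\epsilon a_L$. Both are at most $\sigma$ for small $\epsilon$.

Consider the motion with $r\equiv L$, whose tension is determined by (18). Suppose that $\|\xi\|\le2C_0s^2$ and $\|\dot\xi\|\le2C_0s$ up to some time. Then, with constants independent of $\epsilon$ and $L$,

$$P_{\bar b}q=\frac\xi r=O(\epsilon),\qquad q\cdot\bar b=1-O(\epsilon^2),\qquad P_{\bar b}\dot q=\frac{\dot\xi}r-\frac{\dot r\,\xi}{r^2}=O\big(\sqrt{\epsilon/r}\big).$$

Since $q\cdot\dot q=0$, it follows that $r\|\dot q\|^2=O(\epsilon)$. Equation (18) then gives $T=u+O(1)$, which is positive for small $\epsilon$. Moreover, (9) holds with $p=(u-T)\xi/r=O(\epsilon)$.

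Proposition 10 now improves the assumed bounds by a factor of two, so by continuity they hold on all of $[0,t_f)$. Finally, $z=r(\bar b_3+O(\epsilon))>0$ and $\|\dot x\|^2=\dot r^2+r^2\|\dot q\|^2=O(L)$. □

For a ball of gusts, a suitable $\bar b$ exists whenever $D<g$. This is the limit of $D^\star_{\rm ball}$ for unrestricted tilt as $\kappa\to\infty$.

## 10. NUMERICAL EXAMPLE

Consider a vehicle of mass $m=2\,[kg]$ with unrestricted tilt, and let $g=9.81\,[m/s^2]$. The table evaluates (7), together with the tilt that is needed as the gust bound approaches the threshold. The values come from the formulas and not from simulations.

| $\kappa$ | $mD^\star_{\rm ball}$ [N] | Tilt | $mD^\star_{\rm disc}$ [N] | Tilt |
|---|---|---|---|---|
| 1.5 | 7.5 | 22.6° | 21.9 | 48.2° |
| 2 | 11.8 | 36.9° | 34.0 | 60.0° |
| 3 | 15.7 | 53.1° | 55.5 | 70.5° |

For the same vehicle without a cable, or with a cable and a level attitude, every threshold is zero.

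## 11. CONCLUSIONS

This paper identifies the gusts against which a UAV on an ideal cable can be landed exactly. The criterion asks for an attitude that can resist the strongest downdraft and that is not a free hovering attitude for any admissible wind. Under this condition, and for updrafts weaker than the weight, the speed of the attitude loop places no limit on the landing accuracy. If every admissible attitude strictly violates the condition, no causal controller with bounded tension can make the error arbitrarily small.

The result describes a fundamental limit, and the controller is not tuned for flight. Its patterns and its tension bound come from a compactness argument, it may use wide lateral swings, and it switches arbitrarily fast just before touchdown. The case $\gamma^\star=0$ remains open, as do the sharp thresholds for a prescribed tension limit and for a winch with inertia.

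## APPENDIX

### A. Proof of Lemma 9

For a pattern $w$, let $\Phi_w\in SL_2$ be the transition matrix of

$$X'=A_\lambda X,\qquad A_\lambda=\begin{bmatrix}0&1\\-\lambda&0\end{bmatrix}.$$

*Every element of $SL_2$ equals $\Phi_w$ for some pattern.* This is a standard argument, cf. [8]. The matrices $\Phi_w$ are closed under products. Each $e^{\tau A_\lambda}$ is periodic in $\tau$, so they form a group. This group contains the one-parameter subgroups generated by $A_1$, by $A_\Lambda$, and by $B=e^{\pi A_1/4}A_\Lambda e^{-\pi A_1/4}$. Since $\Lambda\ne1$, the first two matrices are linearly independent and $B$ has a non-zero diagonal. The three therefore span the traceless matrices. By the inverse function theorem, the group contains a neighborhood of the identity. As $SL_2$ is connected, the claim follows.

Now apply a pattern $w$ from a state $X$. Let $X^+$ be the final state, and let $\eta^0(\tau)$ be the unforced motion from $X$. Below, $O(1)$ denotes a quantity that is bounded, for each fixed pattern, uniformly in $X$ and in the forcing. Variation of constants and the identity $(\det X)'=\eta\wedge G$ give

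$$X^+=\Phi_wX+O(1),\qquad\det X^+=\det X+\int_0^{\tau_w}\eta^0\wedge G\,d\tau+O(1).\tag{19}$$

The pattern is selected according to the direction $X/\|X\|$, which lies on the sphere $\Sigma=\{Y:\|Y\|=1\}$.

**Step 1: small angular momentum.** If $Y\in\Sigma$ and $\det Y=0$, both columns of $Y$ lie on one line. Some element of $SL_2$ contracts that line by a factor of four, so some pattern satisfies $\|\Phi_wY\|<1/2$. By compactness, finitely many patterns provide this inequality on an open neighborhood $\mathcal O\subset\Sigma$ of the set $\{\det Y=0\}$.

For these patterns, the integral in (19) has absolute value at most $C_2\|X\|$ for some constant $C_2$. Define

$$V(X)=|\det X|+k\|X\|,\qquad k=2(C_2+1).$$

For $X/\|X\|\in\mathcal O$, equation (19) yields

$$V(X^+)\le V(X)-\|X\|+O(1).\tag{20}$$

**Step 2: large angular momentum.** Let $Y\in\Sigma\setminus\mathcal O$, and let $\varsigma=\pm1$ be the sign of $\det Y$. Define

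$$\Psi_w(X)=\int_0^{\tau_w}\max_{G\in\mathcal G}\ \varsigma\,\eta^0(\tau)\wedge G\ d\tau.$$

This function is continuous and positively homogeneous of degree one in $X$.

Let the *loop* $o$ be the pattern with $\lambda=1$ for a time $\pi$, followed by $\lambda=\Lambda$ for a time $\pi/\sqrt\Lambda$. Each part is half a period, so $\Phi_o$ is the identity. For $\alpha>0$, start the loop from

$$Z=\begin{bmatrix}|\det Y|/\alpha&0\\0&\varsigma\alpha\end{bmatrix}.$$

Then $|\eta_1^0|\le1/\alpha$ throughout. The function $\varsigma\eta^0_2$ is nonnegative on the first part, with integral $2\alpha$. It is nonpositive on the second part, with integral $-2\alpha/\Lambda$. Since $\eta^0\wedge G=\eta^0_1G_2-\eta^0_2G_1$,

$$\Psi_o(Z)\le\frac{2\pi\overline G}{\alpha}-2\alpha\Big(\underline G-\frac{\overline G}{\Lambda}\Big).$$

Fix $\alpha$ so large that the right-hand side is negative.

Because $\det Z=\det Y$, there is a pattern $v$ with $\Phi_v=ZY^{-1}$. Let $w$ consist of $v$ followed by $j$ loops. Then $\Phi_wY=Z$ and $\Psi_w(Y)=\Psi_v(Y)+j\,\Psi_o(Z)$. For large $j$,

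$$\Psi_w(Y)+k\|\Phi_wY\|<-1.\tag{21}$$

This inequality and the sign of the determinant persist on a neighborhood of $Y$. The set $\Sigma\setminus\mathcal O$ is compact, so finitely many such patterns cover it.

On $\Sigma\setminus\mathcal O$, one has $|\det Y|\ge c_0$ for some $c_0>0$. Thus, if $X/\|X\|\notin\mathcal O$, then $|\det X|\ge c_0\|X\|^2$. By (19), the determinant changes by at most a constant times $1+\|X\|$ during the pattern. For large $\|X\|$ it therefore keeps its sign, and (19) and (21) give

$$V(X^+)\le|\det X|+\Psi_w(X)+k\|\Phi_wX\|+O(1)\le V(X)-\|X\|+O(1).$$

This is (20) again.

**Step 3: boundedness.** Let the library consist of the patterns of Steps 1 and 2, and use any of them at $X=0$. Since the library is finite, (20) provides $R_0$ such that $V(X^+)\le V(X)$ whenever $\|X\|\ge R_0$. There is also $V_0$ such that $V(X^+)\le V_0$ whenever $\|X\|\le R_0$. Consequently,

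$$k\|X\|\le V(X)\le\max\{V(X(0)),V_0\}$$

at every sampling time. During a pattern, the norm of the state is at most a fixed constant times one plus its norm at the start of the pattern. This gives $R'$. □

### B. Proof of Lemma 13

Shift time so that $t_0=0$, and let $\hat b=b(0)$. By the choice of $t_e$,

$$\|u(b-\hat b)\|\le\beta\qquad\text{on }[0,t_e].\tag{22}$$

All times below belong to this interval and to the flight. In case (ii), at least one of the margins of $\hat b$ is at most $-4\beta$. There are therefore three cases.

**Case 1: no cable.** Choose a horizontal unit vector $n\perp\hat b$ with $n\cdot\dot x(0)\ge0$, and let $d=4\beta n$. By (22), $n\cdot\ddot x\ge3\beta$. Hence $N(t)\ge3\beta t$.

**Case 2: $\gamma_2(\hat b)\le-4\beta$.** Apply the strongest downdraft. The cable cannot pull upward, so (22) gives $\ddot z\le-3\beta$. Expanding backward from time $t$,

$$0\le z(0)\le z(t)-t\dot z(t)-\tfrac32\beta t^2.$$

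Thus $\frac32\beta t^2\le N(t)^2+tN(t)$, which implies $N(t)\ge c_1t$ with $c_1$ depending only on $\beta$.

**Case 3: $\gamma_1(\hat b)\le-4\beta$.** Let $\xi=P_{\hat b}x$. Then

$$\ddot\xi=-\frac Tr\,\xi+G+p,\qquad\|p\|\le\beta,$$

and the gust can produce every $G\in\hat b^\perp$ of norm $4\beta$. The gust is constructed one constant piece at a time. By Definition 3, choosing a later piece does not alter the earlier part of the flight.

*Construction of the gust.* First apply any constant $G$ of norm $4\beta$. Since $G+p\ne0$, the function $\xi$ cannot vanish on an interval. Hence there is a time $t_s<\min\{\vartheta,t_e\}$, before the end of the flight, with $\xi(t_s)\ne0$. Orient the plane so that $h=\xi\wedge\dot\xi$ satisfies $h(t_s)\ge0$.

At time $t_s$, record $v=\xi/\|\xi\|$ and apply $G=4\beta Jv$. Hold this value until $\xi\cdot v=\|\xi\|/2$, then update $v$ and repeat. The tension does not affect $h$, so

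$$\dot h=\xi\wedge(G+p)\ge4\beta\,\xi\cdot v-\beta\|\xi\|\ge\beta\|\xi\|.\tag{23}$$

In particular, $h$ is positive and increasing after $t_s$, and $\xi$ does not vanish. After the first update, $\|\xi\|\ge h/\|\dot\xi\|$ is bounded below, so the direction of $\xi$ turns at a bounded rate. The updates therefore do not accumulate.

*Growth of the angular momentum.* By equivalence of norms, there is an absolute constant $C_3$ such that

$$\|v\|+\|w\|\le C_3\int_0^1\|v+yw\|\,dy\qquad\forall v,w\in\mathbb R^2.$$

For $t>t_s$, define $\ell=\ell(t)>0$ by $h(t)=C_3^2K^2\ell^3$. Suppose that $t+\ell$ is still among the times under consideration. Since $\|\ddot\xi\|\le K$,

$$2C_3K\ell^2=2\sqrt{\ell\,h(t)}\le\|\xi(t)\|+\ell\|\dot\xi(t)\|\le C_3\Big(\frac1\ell\int_t^{t+\ell}\|\xi\|\,dt'+K\ell^2\Big).$$

The integral is therefore at least $K\ell^3$. By (23), $h(t+\ell)\ge h(t)+\beta K\ell^3$, that is,

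$$\ell\big(t+\ell(t)\big)\ge\varrho\,\ell(t),\qquad\varrho=\Big(1+\frac{\beta}{C_3^2K}\Big)^{1/3}>1.$$

Fix $t>t_s$. Take any $\hat t_0\in(t_s,t)$ and iterate $\hat t_{i+1}=\hat t_i+\ell(\hat t_i)$ until $\hat t_j\le t<\hat t_{j+1}$. The steps grow at least geometrically and $\ell$ is increasing, so

$$t-\hat t_0\le\sum_{i=0}^j\ell(\hat t_i)\le\frac{\varrho}{\varrho-1}\,\ell(t).$$

Let $\hat t_0\to t_s$. Since $h\le\|x\|\,\|\dot x\|\le N^3$, it follows that

$$N(t)\ge(C_3K)^{2/3}\,\frac{\varrho-1}{\varrho}\,(t-t_s).$$

As $t_s<\vartheta$, this proves the lemma, with $c_1$ the smallest of the constants from the three cases. □
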